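\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\fwd}{\mathrm{fwd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{When Colors Provably Make Clustering Harder:\\
Logarithmic Gaps, a Factor-Two Algorithm, and Hardness\\
for Color-Fair Chromatic Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

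\begin{document}
\maketitle

\begin{abstract}
Chromatic Correlation Clustering (CCC) partitions a complete graph whose edges carry one of $L$ colors or a dissimilarity mark, and labels each cluster with a color. Recent work interprets the dependence of its integrality gap on $L$ as a price of fairness. The CCC objective, however, adds up all errors and ignores which color bears them. We ask what happens when each color's errors are counted separately and the largest count is minimized. For $L=1$ this is ordinary Correlation Clustering (CC).

We prove three results. First, the standard LP has integrality gap $\Theta(\log L)$ for this objective. More generally, we determine its gap up to a constant factor for every monotone symmetric norm of the counts. Second, for every fixed $L$ there is a polynomial-time $(2+\eps)$-approximation for all these norms. Third, under the Unique Games Conjecture, a constant number of colors makes the problem hard to approximate within $3/2-\eps$, and an unbounded number makes it hard within every constant. Since CC can be approximated below $4/3$, constantly many colors make the fair problem strictly harder than the problem with one color.
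\end{abstract}

\section{Introduction}

In Correlation Clustering (CC), every pair of objects is marked similar or dissimilar, and one seeks a partition that contradicts as few marks as possible~\citep{bbc}. Rounding the metric LP gives ratio $2.06$~\citep{cmsy}. The cluster LP gave $1.485+\eps$~\citep{cao} and then $1.3865+\eps$~\citep{gs}, and a recent preprint obtains a ratio slightly below $4/3$~\citep{ak}.

\emph{Chromatic Correlation Clustering} (CCC)~\citep{bonchi} gives each similar pair one of $L$ colors. Such a pair is satisfied only inside a cluster labeled with its color. The best published ratios are $2.15$ from the standard LP~\citep{fll} and $18/11+\eps$ from the cluster LP~\citep{lfl}. Both are worse than the ratios for CC, but we know of no result that separates the two problems computationally.

Shihab, Akter, and Sharma~\citep{sas} attribute the difference to \emph{neutral edges}, whose color differs from that of the cluster being built. They propose that the integrality gap grows with $L$ by a bounded increment, and they call this increment the price of fairness when colors represent protected groups. Yet an optimal CCC solution may place every error on one group. This suggests the following question.

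\begin{quote}
\emph{Suppose that each color is charged for its own errors, and the worst-off color determines the objective. How do the integrality gap and the approximability then depend on the number of colors?}
\end{quote}

Under this objective neutral edges become a provable source of hardness. Spread over many colors, they cost each color little, so from the viewpoint of any one color they behave like missing edges. The size of this effect is governed by one number $\kappa$, which equals $L$ for the maximum and $L^{1-1/p}$ for the $\ell_p$ norm of the per-color costs. The algorithms for the sum give only an $O(\kappa)$-approximation.

First, we round the standard LP within $26+6\ln\kappa$ (Section~\ref{sec:upper}) and give instances with gap at least $\frac18\ln\kappa$ (Section~\ref{sec:tight}). The gap for the maximum is therefore $\Theta(\log L)$.

Second, we bypass this gap for every fixed $L$ (Section~\ref{sec:two}). We compute in polynomial time one list of clusterings that contains a $(2+\eps)$-approximation for every monotone symmetric norm.

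Third, we prove a separation from CC (Section~\ref{sec:hard}). Under the Unique Games Conjecture (UGC), ratio $3/2-\eps$ is hard once $\kappa$ exceeds a constant depending only on $\eps$. The instances are complete and unweighted, and they have no hard constraints. When $L$ is part of the input, every constant ratio is hard. We do not close the interval between $3/2$ and $2$ for fixed $L$.

\section{Related Work}

After CCC was introduced by Bonchi et al.~\citep{bonchi}, its ratio was improved to $4$~\citep{anava}, $3$~\citep{klodt}, $2.5$~\citep{xiu}, $2.15$~\citep{fll}, and $18/11+\eps$~\citep{lfl}. All these results concern the sum of the errors. We use the assignment of vertices to majority colors from this line of work. Our question is prompted by~\citep{sas}, but we use none of its quantitative claims.

The closest fairness model is that of Crane, Stanley, Sullivan, and Veldt~\citep{crane}, from whom we take the term \emph{color-fair}. They minimize $\ell_p$ norms of per-color errors in edge-colored clustering, which has no dissimilar pairs, and obtain ratio $2$ for every $p\ge1$ and any number of colors. Theorem~\ref{thm:unbounded} shows that this guarantee does not extend to CCC. Multilayer correlation clustering~\citep{multi} also minimizes a norm of several costs, but its clusters are unlabeled and each layer is a separate instance.

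On the algorithmic side, Jafarov et al.~\citep{jkmm} proved logarithmic upper and lower bounds on the gap of CC with bounded weight ratios. Lemma~\ref{lem:ball} is a variant of their upper bound, for which we include a short proof. The cluster LP and its rounding by repeated sampling are due to Cao et al.~\citep{cao}, following Kleinberg and Tardos~\citep{kt}. Garc\'ia-Soriano and Schohn~\citep{gs} solve it by approximate dual separation. We follow that plan, with a pricing routine for several color budgets and a rounding that respects all the budgets at once.

On the hardness side, CC is hard within $24/23-\eps$~\citep{cao}, and our problem inherits this bound. With hard constraints, CC is UGC-hard within $2-\eps$~\citep{adriaens,caoxu}. On incomplete graphs it is equivalent to multicut~\citep{defi}. Our reduction for constant $L$ starts from the hardness of Maximum Acyclic Subgraph~\citep{gmr}.

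\section{Preliminaries}

\subsection{Color-Fair Chromatic Correlation Clustering}

An instance partitions $\binom V2$ into color classes $E_1,\dots,E_L$ and a class $E_\gamma$ of dissimilar pairs. Let $n=|V|$. A solution $\mathcal A$ is a partition of $V$ with a label in $[L]$ on each cluster. An edge of $E_c$ is \emph{satisfied} if it lies inside a cluster labeled $c$. Define
\[
\cost_c(\mathcal A)=\#\{\text{unsatisfied edges of }E_c\}+\#\{\text{edges of }E_\gamma\text{ inside clusters labeled }c\}.
\]
The entries of the vector $\cost(\mathcal A)$ sum to the usual CCC cost.

\begin{definition}[Color-fair CCC]
Fix a norm $\|\cdot\|$ on $\mathbb R^L$ that is monotone, is invariant under permutations of the coordinates, and has $\|(1,0,\dots,0)\|=1$. The goal is to minimize $\|\cost(\mathcal A)\|$. We write $\kappa=L/\|\one\|\in[1,L]$.
\end{definition}

For every $t\ge0$,
\begin{equation}\label{eq:norm}
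\|t\|_\infty\le\|t\|\le\|t\|_1\le\kappa\|t\|.
\end{equation}
The last inequality holds because the average of all permutations of $t$ is $(\|t\|_1/L)\one$.

\subsection{LP Relaxation}

The standard LP has variables $x^c_u,x^c_{uv}\in[0,1]$ and constraints
\[
x^c_{uv}\ge\max(x^c_u,x^c_v),\qquad x^c_{uv}+x^c_{vw}\ge x^c_{uw},\qquad \sum_c x^c_u=L-1.
\]
We minimize $\|\LP(x)\|$ over this polytope, where
\[
\LP_c(x)=\sum_{uv\in E_c}x^c_{uv}+\sum_{uv\in E_\gamma}(1-x^c_{uv}).
\]
This is a convex program, and a linear program for the maximum norm. The coupling inequality $\sum_cx^c_{uv}\ge L-1$ of~\citep{sas} follows from the first and third constraints, so adding it changes none of our bounds.

\subsection{Partial Signed Graphs}

A \emph{partial signed graph} $H$ marks each pair of vertices as positive, negative, or neutral. Let $E^+$ and $E^-$ be the first two classes, and let $N(H)$ be the number of neutral pairs. A partition makes an \emph{error} on each positive pair it separates and each negative pair it joins. Let $\opt(H)$ be the least possible number of errors. For a pseudometric $x$ with values in $[0,1]$, put
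\[
\lp_H(x)=\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv}).
\]

\section{The Logarithmic Cost of Neutral Edges}\label{sec:upper}

We round each color separately. A color may borrow a small amount from each neutral edge, and the loss is logarithmic in the reciprocal of that amount.

\subsection{Rounding One Color}

The proof combines region growing~\citep{gvy} with the choice of a densest ball as the center, as in~\citep{pm}.

\begin{lemma}[Borrowing from neutral edges]\label{lem:ball}
Given $H$, $x$, and $\theta\ge10$, one can find in polynomial time a partition with at most $(10+5\ln\theta)\bigl(\lp_H(x)+N(H)/\theta\bigr)$ errors.
\end{lemma}

\begin{proof}
Give a pair $uv$ the budget $x_{uv}$, $1-x_{uv}$, or $1/\theta$, according as it is positive, negative, or neutral. Let $b(C)$ be the total budget of the pairs meeting $C$, and let $\beta=5\ln\theta$. We show that some ball $C$ has at most $(10+\beta)b(C)$ errors, counting positive pairs leaving $C$ and negative pairs inside it. The algorithm finds such a ball by enumeration, removes it, and repeats.

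Choose $w$ maximizing the size $\Delta$ of the closed ball $B_0=B(w,1/10)$. Call a positive pair \emph{short} if $x_{uv}\le1/10$. Each vertex is in at most $\Delta$ short pairs. Let $A=\{v:1/5<x_{wv}\le1/2\}$. Every pair in $B_0\times A$ has length in $(1/10,3/5]$ and hence budget at least $1/\theta$. The total budget $W_0$ of these pairs is thus at least $\Delta|A|/\theta$.

For $r\in[1/5,2/5]$, let $\sigma(r)$ count the short pairs leaving $B(w,r)$. The outer end of such a pair lies in $A$, so
\begin{equation}\label{eq:sigma}
\sigma(r)\le\Delta|A|\le\theta W_0.
\end{equation}
Put $W(r)=W_0+\int_{1/5}^r\sigma$. A short pair contributes at most its length to the integral, and only if it meets $B(w,r)$. No short pair is counted in $W_0$. Hence $W(r)\le b(B(w,r))$.

Some $r\in[1/5,2/5]$ satisfies $\sigma(r)\le\beta W(r)$. Otherwise $W'>\beta W$ almost everywhere, and \eqref{eq:sigma} gives $W(2/5)\ge e^{\beta/5}W_0=\theta W_0\ge\sigma(2/5)$, a contradiction.

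Take $C=B(w,r)$ for this $r$. Short pairs account for at most $\beta b(C)$ errors. Every other positive pair has budget above $1/10$, and every negative pair inside $C$ has budget at least $1/5$. These account for at most $10b(C)$ errors.
\end{proof}

\subsection{The Global Rounding Theorem}

\begin{theorem}[Logarithmic rounding]\label{thm:upper}
Every feasible $x$ can be rounded in polynomial time to a solution $\mathcal A$ with
\[
\|\cost(\mathcal A)\|\le(26+6\ln\kappa)\,\|\LP(x)\|.
\]
\end{theorem}

\begin{proof}
The sets $V_c=\{u:x^c_u<1/2\}$ are disjoint. Let $H_c$ be the partial signed graph on $V_c$ in which $E_c$ is positive, $E_\gamma$ is negative, and all other colors are neutral. Apply Lemma~\ref{lem:ball} to $H_c$ and $x^c$ with $\theta=10\kappa$, and label the resulting clusters $c$. Make the remaining vertices singletons.

An edge of $E_c$ that is not inside $V_c$ has $x^c_{uv}\ge1/2$. Therefore
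\[
\cost_c(\mathcal A)\le(10+5\ln\theta)\bigl(\LP_c(x)+N(H_c)/\theta\bigr).
\]
For the same reason, each neutral pair of $H_c$ contributes at least $1/2$ to the LP cost of its own color. By \eqref{eq:norm}, the vector $(N(H_c))_c$ has norm at most
$\sum_cN(H_c)\le2\|\LP(x)\|_1\le2\kappa\|\LP(x)\|$.
The ratio is thus at most $\frac65(10+5\ln(10\kappa))\le26+6\ln\kappa$.
\end{proof}

\section{A Matching Instance Family}\label{sec:tight}

All our lower bounds use one construction, which spreads the neutral pairs of a partial signed graph over $L-1$ colors.

\begin{definition}[Color spreading]
For $L\ge2$, the instance $I_L(H)$ consists of disjoint copies of $H$ numbered $2,\dots,L$. Positive pairs get color $1$. Neutral pairs of copy $c$ get color $c$. Negative pairs, and pairs in different copies, get $\gamma$.
\end{definition}

\begin{lemma}[Transfer]\label{lem:lift}
\leavevmode
\begin{enumerate}[nosep,label=(\roman*)]
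\item A solution $\mathcal A$ of $I_L(H)$ yields, in polynomial time, a partition of $H$ with at most $\|\cost(\mathcal A)\|/(L-1)$ errors.
\item A partition of $H$ with $T$ errors yields a solution of value at most $(L-1)(T+2N(H)/\kappa)$. A pseudometric with $\lp_H(x)=T$ yields a feasible LP point obeying the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), break every cluster not labeled $1$ into singletons and restrict to the copies. The total number of errors is at most $\cost_1(\mathcal A)\le\|\cost(\mathcal A)\|$. Take the best copy.

For (ii), use the partition in every copy and label all clusters $1$. In the fractional case, set $x^1_u=0$, set $x^1_{uv}=x_{uv}$ inside each copy, and set all other variables to $1$. In both cases the cost vector is $((L-1)T,N(H),\dots,N(H))$. Its norm is at most $(L-1)T+N(H)L/\kappa$, and $L\le2(L-1)$.
\end{proof}

\begin{theorem}[Logarithmic gap]\label{thm:gap}
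For every $L$ and every norm, the integrality gap is at least $\frac18\ln\kappa$. Hence it is $\Theta(1+\log\kappa)$, with absolute implied constants.
\end{theorem}

\begin{proof}
The bound is trivial for $\kappa<6$. Otherwise let $k=1+\lfloor\log_6\kappa\rfloor\ge2$, so that $k3^{k-1}\le6^{k-1}\le\kappa$. Take a $4$-regular graph of girth at least $3^k$~\citep{es}, with $m$ vertices and graph distance $d$. Define $H$ by making a pair positive if $d=1$, negative if $d\ge k$, and neutral otherwise.

At most $2\cdot3^{k-1}-2$ other vertices lie within distance $k-1$ of a vertex, so $N(H)\le3^{k-1}m$. The metric $\min(1,d/k)$ has value $2m/k$. By Lemma~\ref{lem:lift}(ii), the relaxation of $I_L(H)$ has value at most $4(L-1)m/k$.

A cluster $S$ with fewer than $3^k$ vertices induces a forest, and so contains fewer than $|S|$ positive pairs. In a cluster with at least $3^k$ vertices, every vertex has at least four negative partners, so negative pairs are at least as numerous as positive ones. There are $2m$ positive pairs in all, so $\opt(H)\ge2m-m=m$. By Lemma~\ref{lem:lift}(i), the gap is at least $k/4\ge\frac18\ln\kappa$.
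\end{proof}

\begin{table}[ht]
\centering
\caption{The integrality gap of the standard relaxation for common objectives.}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Objective}&$\kappa$&\textbf{Gap}\\
\midrule
Sum over all colors&$1$&$\Theta(1)$\\
Sum over the $j$ worst colors&$L/j$&$\Theta(1+\log(L/j))$\\
$\ell_p$ norm&$L^{1-1/p}$&$\Theta(1+(1-1/p)\log L)$\\
Worst color&$L$&$\Theta(1+\log L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Beyond the Gap: A Factor of Two for Every Fixed Number of Colors}\label{sec:two}

A stronger relaxation moves the dependence on $L$ from the ratio into the exponent of the running time.

\begin{theorem}[Simultaneous factor two]\label{thm:two}
Fix $L$ and $\eps\in(0,1]$. A deterministic polynomial-time algorithm outputs a list of solutions such that, for every solution $\mathcal O$, some listed $\mathcal A$ satisfies
\[
\cost_c(\mathcal A)\le2\,\cost_c(\mathcal O)+\frac\eps L\|\cost(\mathcal O)\|_1\qquad\text{for all }c.
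\]
In particular, the list contains a $(2+\eps)$-approximation for every norm.
\end{theorem}

The last sentence follows from \eqref{eq:norm}, since $\|t\|_1\|\one\|\le L\|t\|$.

\subsection{Covers by Labeled Clusters}

Let $d_c(u)$ be the degree of $u$ in $E_c$. For a nonempty set $S$ and a label $c$, define the nonnegative vector $h(S,c)$ by
\[
h_c(S,c)=\tfrac12\sum_{u\in S}d_c(u)-|E_c[S]|+|E_\gamma[S]|,\qquad
h_{c'}(S,c)=\tfrac12\sum_{u\in S}d_{c'}(u)\quad(c'\ne c).
\]
Summing $h$ over the clusters of a solution gives its cost vector.

A \emph{cover} is a family of weights $z_{S,c}\ge0$ such that $Y_u:=\sum_c\sum_{S\ni u}z_{S,c}\ge1$ for all $u$. Write $y^c_u=\sum_{S\ni u}z_{S,c}$ and $y^c_{uv}=\sum_{S\ni u,v}z_{S,c}$. The vector $h(z)=\sum z_{S,c}h(S,c)$ has entries
\begin{equation}\label{eq:hz}
h_c(z)=\sum_{uv\in E_c}\tfrac12(Y_u+Y_v-2y^c_{uv})+\sum_{uv\in E_\gamma}y^c_{uv}.
\end{equation}

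Sampling from the whole cover would control each color only in expectation. We first separate the colors by majority, which turns out to cost nothing further.

\begin{lemma}[Rounding a cover]\label{lem:cover}
Given the support and weights of a cover $z$, one can find in polynomial time a solution with $\cost_c\le2h_c(z)$ for every $c$.
\end{lemma}

\begin{proof}
The sets $V_c=\{u:y^c_u>Y_u/2\}$ are disjoint. Vertices outside them become singletons. For each $c$, repeatedly sample $S$ with probability proportional to $z_{S,c}$, and make the unclustered part of $S\cap V_c$ a cluster labeled $c$. We compare each edge with twice its term in \eqref{eq:hz}, writing $y=y^c_{uv}$.

If $uv\in E_c$ and $u\notin V_c$, then $2y\le Y_u$. So $Y_u+Y_v-2y\ge1$, which pays for the edge.

If $u,v\in V_c$, they are joined with probability $y/(y^c_u+y^c_v-y)$. The denominator exceeds $1/2$, so an edge of $E_\gamma$ is joined with probability at most $2y$. An edge of $E_c$ is separated with probability at most
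\[
1-\frac{y}{Y_u+Y_v-y}=\frac{Y_u+Y_v-2y}{Y_u+Y_v-y}\le Y_u+Y_v-2y.
\]

Thus $\E[\cost_c]\le2h_c(z)$. Moreover, $\cost_c$ depends only on the sampling for color $c$, and the joining probability of a pair does not change while both ends are unclustered. The method of conditional expectations, applied to each color separately, makes all $L$ bounds hold at once.
\end{proof}

\subsection{Finding the Cover}

For prices $q\in\mathbb Q_{\ge0}^V$, write $q(S)=\sum_{u\in S}q_u$. The next lemma is proved in Appendix~\ref{app:pricing}.

\begin{lemma}[Pricing]\label{lem:pricing}
Fix $\mu,\delta\in(0,1]$. Given $q\ge0$ and a positive rational vector $\lambda$ with $\min_c\lambda_c\ge\mu\max_c\lambda_c$, one can in polynomial time either find $(S,c)$ with $\lambda\cdot h(S,c)<q(S)$, or correctly report that $q(S)\le(1+\delta)\,\lambda\cdot h(S,c)$ for all $(S,c)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
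We may assume $\eps$ is rational. Let $\delta=\eps/(6L)$ and $M=I+\delta\one\one^{\mathsf T}$. Enumerate all $t\in\{0,\dots,\binom n2\}^L$. For each $t$, run the ellipsoid method~\citep{gls} on the system
\begin{equation}\label{eq:dual}
\alpha,q\ge0,\qquad q(V)\ge(1+\delta)\,\alpha\cdot Mt+1,\qquad q(S)\le\alpha\cdot Mh(S,c)\quad\text{for all }(S,c).
\end{equation}
Consider a query point satisfying the first two conditions. If $\alpha=0$, the constraint of some singleton is violated. Otherwise apply Lemma~\ref{lem:pricing} to $\lambda=M\alpha$, with $\mu=\delta/(1+\delta)$. If it returns no violated constraint, discard $t$.

The vector $t=\cost(\mathcal O)$ is never discarded. Indeed, summing the reported inequalities over the clusters of $\mathcal O$ would give $q(V)\le(1+\delta)\alpha\cdot Mt$, contrary to \eqref{eq:dual}.

If $t$ is not discarded, the ellipsoid method produces an infeasible subsystem of \eqref{eq:dual} of polynomial size. By Farkas' lemma, the pairs $(S,c)$ in that subsystem support a cover $z$ with $Mh(z)\le(1+\delta)Mt$. Find $z$ by linear programming, round it by Lemma~\ref{lem:cover}, and list the result. It satisfies
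\[
\cost_c\le2(1+\delta)(t_c+\delta\|t\|_1)\le2t_c+6\delta\|t\|_1.\qedhere
\]
\end{proof}

\section{The Price of Fairness: A Separation from Correlation Clustering}\label{sec:hard}

To use Lemma~\ref{lem:lift} with constantly many colors, we need hard graphs $H$ with $N(H)=O(\opt(H))$. We obtain them by encoding an ordering problem in the positions of cluster boundaries.

\subsection{Encoding Ranks as Cluster Boundaries}

Let $D$ be a loopless directed multigraph with $m$ arcs, and let $k\ge2$. A \emph{ranking} is a map $r:V(D)\to\{0,\dots,k-1\}$. An arc $(u,v)$ is \emph{forward} if $r(u)<r(v)$. Let $\fwd_k(D)$ be the maximum number of forward arcs.

\begin{definition}[The rank gadget]
Replace each arc $a=(u,v)$ by a directed path $u=a_0,a_1,\dots,a_k,a_{k+1}=v$ with $k$ new inner vertices. A \emph{$k$-walk} is a directed walk with $k$ edges in the resulting digraph. For $v\in V(D)$, let $Z_v$ consist of $v$ and the inner vertices of all arcs at $v$. In the partial signed graph $H_k(D)$, a pair is
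\begin{itemize}[nosep]
\item positive if it is an edge of one of the paths;
\item negative if it is the pair of ends of a $k$-walk, or if it is contained in no $Z_v$;
\item neutral otherwise.
\end{itemize}
\end{definition}

The end pairs of $k$-walks are $\{a_0,a_k\}$, $\{a_1,a_{k+1}\}$, and $\{b_s,a_{s-1}\}$, where $2\le s\le k$ and the head of $b$ is the tail of $a$. Since $D$ has no loops, none of these pairs is positive, and each determines its walk.

\begin{lemma}[Value of the gadget]\label{lem:gadget}
For $H=H_k(D)$,
\[
\opt(H)=2m-\fwd_k(D),\qquad N(H)\le k^2\sum_v\deg(v)^2.
\]
\end{lemma}

\begin{proof}
The bound on $N(H)$ follows from $|Z_v|=1+k\deg(v)$.

\emph{From a ranking to a partition.} Start one cluster at each $v\in V(D)$. For a forward arc $a=(u,v)$, put the inner vertex $a_i$ with $u$ if $i\le k-1-r(u)$, and with $v$ otherwise. For any other arc, make its inner vertices a separate cluster. This separates one positive pair on each forward arc and two on each other arc.

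We check that no negative pair is joined. Every cluster lies in some $Z_v$, and the inner vertices of a single arc contain no end pair. The cluster of $v$ contains only inner vertices of index at most $k-1-r(v)$ from arcs leaving $v$, and of index at least $k+1-r(v)$ from arcs entering $v$. This excludes $\{a_0,a_k\}$ and $\{a_1,a_{k+1}\}$. If the cluster contained $\{b_s,a_{s-1}\}$, then one of $a,b$ would enter $v$ and the other would leave it, because there are no loops. The two indices would then differ by at least two, a contradiction.

\emph{From a partition to a ranking.} Let $F$ be the set of separated positive pairs. A $k$-walk avoiding $F$ has both ends in one cluster, and distinct such walks give distinct errors. Add one edge of each such walk to $F$. Now $F$ meets every $k$-walk, and $|F|$ is at most the number of errors.

Let $r(v)\le k-1$ be the greatest length of a directed walk that ends at $v$ and avoids $F$. The path of every arc contains an edge of $F$. Suppose the path of $(u,v)$ contains exactly one, preceded by $i$ edges and followed by $k-i$. Then $r(u)+i\le k-1$ and $r(v)\ge k-i$, so the arc is forward. Hence $|F|\ge2m-\fwd_k(D)$.
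\end{proof}

\subsection{The Separation Theorem}

We need the hardness result of Guruswami, Manokaran, and Raghavendra~\citep{gmr} with a bounded number of ranks and sparse instances. Appendix~\ref{app:rank} proves this form.

\begin{proposition}[Hardness of ranking]\label{prop:rank}
Assume the UGC. For every $\delta\in(0,1)$ there are constants $k,C$ and a randomized polynomial-time reduction from SAT to loopless directed multigraphs $D$ such that, with probability at least $3/4$:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\sum_v\deg(v)^2\le Cm$, where $m$ is the number of arcs;
\item $\fwd_k(D)\ge(1-\delta)m$ if the formula is satisfiable, and $\fwd_k(D)\le(\frac12+\delta)m$ otherwise.
\end{enumerate}
\end{proposition}

\begin{theorem}[Constantly many colors]\label{thm:hard}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\eps\in(0,\frac12)$ there is a constant $\kappa_0$ with the following property. For every fixed $L$ and every norm with $\kappa\ge\kappa_0$, color-fair CCC has no randomized polynomial-time $(\frac32-\eps)$-approximation.
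\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:rank} with $\delta=\eps/8$, and let $\kappa_0=2k^2C/\delta$. Put $H=H_k(D)$. By Lemma~\ref{lem:gadget}, $2N(H)/\kappa\le\delta m$.

If the formula is satisfiable, then $\opt(H)\le(1+\delta)m$. So $I_L(H)$ has a solution of value at most $(L-1)(1+2\delta)m$. By Lemma~\ref{lem:lift}(i), a $(\frac32-\eps)$-approximation yields a partition of $H$ with at most
\[
(\tfrac32-8\delta)(1+2\delta)m<(\tfrac32-5\delta)m
\]
errors. If the formula is unsatisfiable, every partition of $H$ has at least $(\frac32-\delta)m$ errors. Counting errors therefore decides SAT with bounded error probability.
\end{proof}

The theorem applies to each $\ell_p$ norm with $p>1$, including the maximum, once $L$ is a large enough constant. With one color the same problem is CC, which has ratio $1.485+\eps$~\citep{cao} and indeed a ratio below $4/3$~\citep{ak}.

\subsection{Unboundedly Many Colors}

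\begin{theorem}[Growing number of colors]\label{thm:unbounded}
Fix $p\in(1,\infty]$ and let $L$ be part of the input. Under the UGC, color-fair CCC with the $\ell_p$ norm is NP-hard to approximate within any constant. Moreover, an $o(\log L)$-approximation would give an $o(\log n)$-approximation for unweighted multicut.
\end{theorem}

\begin{proof}
Computing $\opt(H)$ is equivalent to unweighted multicut under approximation-preserving reductions~\citep{defi}, and multicut is UGC-hard within every constant~\citep{ckkrs}. The case $\opt(H)=0$ is solved by taking the components of the positive graph.

Otherwise choose $L\ge2$, polynomial in the size of $H$, with $\kappa=L^{1-1/p}\ge2N(H)$. By Lemma~\ref{lem:lift}, a $\rho$-approximation for $I_L(H)$ yields a partition of $H$ with at most $\rho(\opt(H)+1)\le2\rho\,\opt(H)$ errors.
\end{proof}

\section{Discussion and Open Problems}

Once errors are counted by color, the number of colors affects both the relaxation and the problem itself. For the maximum norm, the standard LP loses a factor $\Theta(\log L)$. Let $\tau(L)$ be the infimum of the ratios achievable in randomized polynomial time with $L$ colors. It is nondecreasing, since colors may be left unused. Under the assumptions of Theorem~\ref{thm:hard}, our results and~\citep{ak} give
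\[
\tau(1)<\tfrac43,\qquad \tfrac32\le\lim_{L\to\infty}\tau(L)\le2.
\]

Three questions remain open. The first is the value of this limit. The second is whether $\tau(2)>\tau(1)$, since our separation needs a large constant number of colors. The third is whether colors make the original sum objective harder. There $\kappa=1$, so color spreading gains nothing and our lower bounds do not apply.

\appendix

\section{Formal Proof of the Pricing Lemma (Lemma~\ref{lem:pricing})}\label{app:pricing}

We treat each label $c$ separately. Scale $\lambda$ and $q$ together so that $\lambda_c=1$. All entries of $\lambda$ are then at least $\mu$. Let $s_{uv}$ be $1$ on $E_c$, $-1$ on $E_\gamma$, and $0$ otherwise, including when $u=v$. Put
\[
D_u=\sum_{c'}\lambda_{c'}d_{c'}(u),\qquad a_u(S)=\sum_{v\in S}s_{uv},\qquad
f(S)=\lambda\cdot h(S,c)=\tfrac12\sum_{u\in S}\bigl(D_u-a_u(S)\bigr),
\]
with $f(\emptyset)=0$. Let $g=f-q$, and let $\Gamma_u$ consist of $u$ and its neighbors in $E_c$. We must find a set with $g<0$ whenever some set has $g+\delta f<0$.

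\medskip\noindent\textbf{A dense subroutine.}
We use the algorithmic weak regularity lemma~\citep{fk,dkmrs}. For fixed $\zeta>0$ and a graph on $U$, it finds in deterministic polynomial time a partition of $U$ into $O_\zeta(1)$ parts $U_i$ and numbers $p_{ij}$ with the following property. Every $T\subseteq U$ spans $\sum_{i,j}p_{ij}|T\cap U_i||T\cap U_j|$ edges, up to an additive $\zeta|U|^2/4$.

Given disjoint sets $K,U$, apply it to $E_c[U]$ and $E_\gamma[U]$, and take the common refinement. Up to $\zeta|U|^2/2$, the value $g(K\cup T)$ is a function of the sizes of $T$ in the parts plus a linear function of $T$. Enumerate these sizes, and take the vertices with the smallest linear coefficients in each part. This minimizes $g$ over all sets between $K$ and $K\cup U$, up to an additive $\zeta|U|^2$.

\medskip\noindent\textbf{The algorithm.}
Let $\beta=\delta\mu/100$ and $r=\lceil8/(\delta\mu\beta)\rceil$. Test every singleton. Then run the subroutine on the following pairs:
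\begin{enumerate}[label=(\alph*),nosep]
\item $K=\emptyset$ and $U=\Gamma_{w_1}\cup\dots\cup\Gamma_{w_r}$, for all $w_1,\dots,w_r\in V$;
\item $K=\{u:a_u(\Gamma_w)\ge D_u/2+\beta m\}$ and $U=\{u\notin K:|\Gamma_u\cap\Gamma_w|\ge2\beta m\}$, for all $w\in V$ and $m\in[n]$.
\end{enumerate}
Return any set found with $g<0$.

\medskip\noindent\textbf{Setup of the analysis.}
Assume that no singleton succeeds, so $q_u\le D_u/2$ for all $u$. Deleting $u$ from a set $T$ changes $g$ by $q_u-D_u/2+a_u(T)$. Hence
\begin{equation}\label{eq:delete}
g(T\setminus\{u\})-g(T)\le\text{the number of $E_c$-neighbors of $u$ in $T$}.
\end{equation}

Let $S$ be inclusion-maximal subject to $g(S)+\delta f(S)<0$. Write $m=|S|\ge2$ and $F=f(S)$. For $u\in S$, put $e_u=D_u-a_u(S)$. This counts the $E_c$-edges from $u$ leaving $S$ and the $E_\gamma$-edges from $u$ inside $S$ with weight $1$. It counts all edges of other colors at $u$ with weight at least $\mu$. Therefore
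\begin{equation}\label{eq:e}
\sum_{u\in S}e_u=2F,\qquad e_u\ge|\Gamma_u\setminus S|,\qquad e_u\ge\mu|\Gamma_u\triangle S|.
\end{equation}

We exhibit a tested pair $(K,U)$ and a set $T$ with $K\subseteq T\subseteq K\cup U$ such that
\begin{equation}\label{eq:goal}
g(T)\le g(S)+\delta F/2,\qquad |U|^2\le C_0F,
\end{equation}
where $C_0$ depends only on $\mu$ and $\delta$. With $\zeta=\delta/(2C_0)$, the subroutine then returns a set of value at most $g(S)+\delta F<0$, as required.

\medskip\noindent\textbf{Case 1: $F\ge\mu\beta m^2/2$.}
Delete from $S$ every $u$ with $d_c(u)>(1+8/\delta)m$. Such a vertex has $e_u>8m/\delta$, and its deletion raises $g$ by at most $m$. By \eqref{eq:e}, the total increase is at most $\delta F/4$. The remaining set $S'$ has $g(S')<0$, so it is nonempty.

Sample $w_1,\dots,w_r$ independently and uniformly from $S'$, and take the pair (a). A vertex of $S'$ with $d$ neighbors in $E_c[S']$ is missed by $U$ with probability at most $e^{-dr/m}$, and $de^{-dr/m}\le m/r$. By \eqref{eq:delete}, some choice of the sample makes $T=S'\cap U$ satisfy
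\[
g(T)\le g(S')+m^2/r\le g(S')+\delta F/4.
\]
Also $|U|\le r(2+8/\delta)m$ and $m^2\le2F/(\mu\beta)$. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Case 2: $F<\mu\beta m^2/2$.}
By \eqref{eq:e}, some $w\in S$ has $|\Gamma_w\triangle S|<\beta m$. Take the pair (b) for this $w$ and $m$. Every $u$ satisfies $|a_u(\Gamma_w)-a_u(S)|<\beta m$.

If $u\in K\setminus S$, then $f(S\cup\{u\})=F+D_u/2-a_u(S)\le F$. Since $q_u\ge0$, this contradicts the maximality of $S$. So $K\subseteq S$.

Let $T=S\cap(K\cup U)$. A vertex $u\in S\setminus T$ has $|\Gamma_u\cap S|<3\beta m$, and hence $e_u\ge\mu m/2$. Its deletion raises $g$ by at most $3\beta m\le6\beta e_u/\mu$. Thus $g(T)\le g(S)+12\beta F/\mu\le g(S)+\delta F/2$.

It remains to bound $|U|$. Each vertex of $U\setminus S$ has more than $\beta m$ edges of $E_c$ into $S$. By \eqref{eq:e}, $|U\setminus S|\le2F/(\beta m)$.

A vertex $u\in U\cap S$ is not in $K$, so $D_u>2a_u(S)-4\beta m$. Consequently
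\[
e_u>a_u(S)-4\beta m\ge m/2-2|\Gamma_u\triangle S|-4\beta m.
\]
If $|\Gamma_u\triangle S|<m/8$, this gives $e_u\ge m/8$. Otherwise \eqref{eq:e} gives $e_u\ge\mu m/8$. So $|U\cap S|\le16F/(\mu m)$. Altogether $|U|\le3F/(\beta m)$, and the hypothesis of this case gives $|U|^2\le5F/\beta$. This proves \eqref{eq:goal}. \qed

\section{Formal Proof of the Hardness of Ranking (Proposition~\ref{prop:rank})}\label{app:rank}

The argument adapts~\citep{gmr}. The harmonic distribution of increments is modeled on the construction of~\citep{cmm}.

\medskip\noindent\textbf{Tools.}
A unique game is a bipartite multigraph on $A\cup B$ with a permutation $\pi_e$ of $[R]$ on each edge $e=(a,b)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(b))=\sigma(a)$. The UGC~\citep{khot} states that for every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\xi$ from games of value at most $\xi$. All vertices of $B$ may be assumed to have equal degree~\citep{kr}.

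For $f:\mathbb Z_k^R\to\mathbb R$, let $|\alpha|$ be the support size of a frequency $\alpha$, and put
\[
\mathrm{Stab}_\rho(f)=\sum_\alpha\rho^{|\alpha|}|\hat f(\alpha)|^2,\qquad
\mathrm{Inf}^{\le d}_j(f)=\sum_{\alpha_j\ne0,\ |\alpha|\le d}|\hat f(\alpha)|^2.
\]
Let $\Lambda_\rho(p)$ be the probability that two $\rho$-correlated standard Gaussians both lie below their $p$-quantile. For $\rho<1$ we have $\Lambda_\rho(p)/p\to0$ as $p\to0$.

We use the following theorem of~\citep{moo}. For all $k$, $\rho\in[0,1)$, and $\zeta>0$, there are $d$ and $\iota>0$ such that every $f:\mathbb Z_k^R\to[0,1]$ with $\max_j\mathrm{Inf}_j^{\le d}(f)\le\iota$ has $\mathrm{Stab}_\rho(f)\le\Lambda_\rho(\E f)+\zeta$.

\medskip\noindent\textbf{Parameters.}
Let $\eta=\delta/7$. Choose an integer $t$ with $t\Lambda_{1-\eta}(1/t)\le\eta$. Choose $M$ with $H_M:=\sum_{j\le M}1/j\ge5t/\eta^2$, and let $k=\lceil M/\eta\rceil$. Take $d,\iota$ from the theorem for $k$, $\rho=1-\eta$, and $\zeta=\eta/t$. Put $\iota'=\iota/k^2$ and $\xi=\eta\min(1,\iota'^2/(4kd))$.

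\medskip\noindent\textbf{A random arc.}
The vertex set is $B\times\mathbb Z_k^R$. Choose $a\in A$ with probability proportional to its degree, and choose independent uniform edges $e=(a,b)$ and $e'=(a,b')$. Choose $z\in\mathbb Z_k^R$ uniformly. Independently for each $i$, let $z'_i$ be uniform with probability $\eta$. Otherwise let $z_i'=z_i+j$, where $j\in[M]$ has probability $\nu(j)=1/(jH_M)$. Output the arc from $(b,z\circ\pi_e)$ to $(b',z'\circ\pi_{e'})$. Both its ends are uniformly distributed.

\medskip\noindent\textbf{Completeness.}
If $\sigma$ satisfies a $1-\xi$ fraction of the edges, use the ranking $r(b,y)=y_{\sigma(b)}$. The arc is forward unless $e$ or $e'$ is violated, coordinate $\sigma(a)$ is rerandomized, or its increment wraps around. So it is forward with probability at least $1-2\xi-\eta-M/k\ge1-4\eta$.

\medskip\noindent\textbf{Soundness.}
Suppose that the game has value at most $\xi$, and fix a ranking $r$. Let $g_{b,i}$ be the indicator of $r(b,\cdot)=i$, and let $g_{a,i}(z)=\E_{e=(a,b)}\,g_{b,i}(z\circ\pi_e)$. Call $a$ \emph{influential} if $\mathrm{Inf}_j^{\le d}(g_{a,i})\ge\iota'$ for some $i,j$.

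Label each influential $a$ by such a $j$. By convexity, at least an $\iota'/2$ fraction of its edges have $\mathrm{Inf}^{\le d}_{\pi_e^{-1}(j)}(g_{b,i})\ge\iota'/2$. Each $b$ has at most $2kd/\iota'$ coordinates that reach this threshold for some $i$. Label $b$ by a random one of them. The expected fraction of satisfied edges is at least $\Pr[a\text{ influential}]\cdot\iota'^2/(4kd)$. Hence $a$ is influential with probability at most $\eta$.

Fix an $a$ that is not influential. Split $[0,1]$ into consecutive intervals of lengths $\E g_{a,0},\dots,\E g_{a,k-1}$. Send rank $i$ to a uniform point of its interval, and then to the one of $t$ equal consecutive buckets that contains this point. Let $p_{is}$ be the probability that rank $i$ goes to bucket $s$, and put $f_s=\sum_ip_{is}g_{a,i}$. Then $f_s\ge0$, $\sum_sf_s=1$, and $\E f_s=1/t$. The square root of an influence is a seminorm, so $\mathrm{Inf}_j^{\le d}(f_s)\le k^2\iota'=\iota$ for all $j$.

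Assign buckets independently to the two ends of the arc. Their joint distribution is $P_{ss'}=\E[f_s(z)f_{s'}(z')]$. A forward arc has $s\le s'$, so its probability is at most
\begin{equation}\label{eq:forward}
\tfrac12+\tfrac12\sum_sP_{ss}+\tfrac12\sum_{s<s'}(P_{ss'}-P_{s's}).
\end{equation}

The operator $Tf(z)=\E[f(z')\mid z]$ is diagonal in the Fourier basis, with eigenvalues
\[
(1-\eta)^{|\alpha|}\prod_{\alpha_l\ne0}\phi(\alpha_l),\qquad \phi(u)=\sum_{j\le M}\nu(j)e^{2\pi\mathrm i uj/k}.
\]
Since $|\phi|\le1$, we get $\sum_sP_{ss}\le\sum_s\mathrm{Stab}_{1-\eta}(f_s)\le2\eta$.

The classical bound $|\sum_{j\le M}\sin(j\vartheta)/j|\le1+\pi$ gives $|\mathrm{Im}\,\phi|\le5/H_M$. In the unit disc, $|\mathrm{Im}(ww')|\le|\mathrm{Im}\,w|+|\mathrm{Im}\,w'|$. Also $l(1-\eta)^l\le1/\eta$ for all $l\ge0$. Therefore $\|T-T^*\|\le10/(\eta H_M)$. As $\|f_s\|_2^2\le1/t$, the last sum in \eqref{eq:forward} is at most $5t/(\eta H_M)\le\eta$. Averaging over $a$, the arc is forward with probability at most $\frac12+3\eta$.

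\medskip\noindent\textbf{Sparsification.}
Given $e,e',z$, a loop requires $z'$ to take one prescribed value. This has probability at most $\eta+1/H_M\le2\eta$. Condition the arc on not being a loop. Every probability changes by at most $2\eta$, and each of the $n_0$ vertices is an end with probability at most $4/n_0$.

Let $D$ consist of $m=Qn_0$ independent arcs, where $Q=\lceil\eta^{-2}\ln k\rceil$. Apply Hoeffding's inequality and a union bound over the $k^{n_0}$ rankings. Except with probability $2k^{-n_0}$, every ranking has a forward fraction within $\eta$ of its expectation. This gives (ii).

Finally, $\E[\deg(v)^2]\le4Q+16Q^2\le20Q^2$. By Markov's inequality, (i) holds with $C=200Q$ with probability at least $9/10$. \qed

\section{Summary of Results and Dependencies}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Result}&\textbf{Assumption}&\textbf{Cited tools}\\
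\midrule
Thm~\ref{thm:upper} ($26+6\ln\kappa$ rounding)&None&None\\
Thm~\ref{thm:gap} ($\frac18\ln\kappa$ gap)&None&Regular graphs of large girth\\
Thm~\ref{thm:two} ($2+\eps$ for fixed $L$)&None&Weak regularity, ellipsoid method\\
Thm~\ref{thm:hard} ($\frac32-\eps$ hardness)&UGC, $\mathrm{NP}\not\subseteq\mathrm{BPP}$&Noise stability theorem\\
Thm~\ref{thm:unbounded} (no constant ratio)&UGC&Hardness of multicut\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
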